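# Bounding Wage Inequality When Positive Selection Holds for Every Choice of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the wage distribution under positive selection are computed for one list of controls, and another list gives another assumption and another bound. We ask what is identified if selection is positive however the controls are chosen or coded. This holds exactly when the usual orthogonal score, with the outcome model set to a suitable monotone function of the propensity, is a valid bound for every propensity model. We derive the sharp bounds on the distribution function and on the interquantile range. They can be strictly tighter than the bounds from all choices of controls intersected. We then construct a confidence bound that is uniformly valid for an arbitrary first stage, even an inconsistent one. With an accurate first stage, the underlying estimator is semiparametrically efficient, without a margin condition. If positive selection is assumed for the full list of controls only, such robustness is impossible beyond an essentially worst-case bound.

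## 1. Introduction

Wages are recorded only for people who work, so the population wage distribution is not identified without a restriction on selection. Manski (1994) gives the bounds that need no restriction. Blundell et al. (2007) narrow them by assuming positive selection: given the controls, the wages of workers stochastically dominate those of nonworkers. Korobka and Semenova (2026), henceforth KS, impose this restriction with many controls. Their confidence regions are valid when the product of two first-stage errors is $o(N^{-1/2})$. Each analysis commits to one list of controls. By Simpson's paradox, the restriction for one list neither implies nor follows from the restriction for another, and the economic case for positive selection seldom singles out a list.

This paper asks what can be learned if the restriction holds for every choice of controls, that is, in every group that can be defined from the covariates. The first contribution is the sharp bound. The best bound from a single choice of controls is a minimax value of the KS score over *misspecified* nuisance functions. The sharp bound can be tighter still, because it uses overlapping groups. It equals the KS bound if and only if the employment rate and the share of high wages among workers rank covariate values in the same order.

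The main technical contribution concerns inference. A linear program turns any first stage into a system of groups, and the bound is estimated by comparing workers and nonworkers within them. Coverage is uniform over data distributions and first stages. When the first stage is accurate, the loss from choosing groups with it is of second order, and the estimator is efficient. No smoothness of the optimal grouping is assumed. These gains rest on an assumption stronger than that of KS, and we show that their assumption alone cannot deliver them.

Lafférs (2013) shows that conditional and unconditional selection restrictions lead to different bounds, and Cox and Wermuth (2003) give sufficient conditions against the reversal of an association. Optimizing over controls recalls the linear extreme bounds of Leamer (1982). Aradillas Fernández et al. (2026) study how a given representation of the controls shifts a target. After a change of variables, optimizing over *partitions* is the disclosure problem of Rayo and Segal (2010), whose duality theory is due to Kramkov and Xu (2019) and Dworczak and Kolotilin (2019). In particular, the equivalence of (2) and (3) in Theorem 4.1, and the case $\Lambda=1$ of Lemma A.2, are versions of Lemma 3.1 and Theorem 3.2 of Kramkov and Xu. We add the connection to selection, the overlapping groups that sharpness requires, and inference with estimated states.

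The closest work on inference is Ji, Lei and Spector (2023), from whom we take the idea that weak duality gives validity and strong duality gives tightness. Their model-free guarantee needs known propensities. The doubly valid bounds of Dorn, Guo and Kallus (2025) need some nuisance functions to be estimated consistently. Here the propensity is unknown and every fitted function may be wrong.

**Structure of the paper.** Section 2 defines the restriction and the procedure, Section 3 gives examples, and Section 4 states the results. All proofs are in the appendix.

## 2. Setup

### 2.1 Framework

Let $X$ denote the covariates, $D$ the employment indicator, and $W\in[\underline w,\bar w]$ the wage. We observe i.i.d. copies of $Z=(X,D,DW)$. Fix $w\in(\underline w,\bar w]$, and let $Y=\mathbf 1\{W\ge w\}$ and $F(w)=\mathrm P(W<w)$. We use the strict inequality and allow atoms in the wages of nonworkers, so that the bounds are attained. Write $O=(D,DY)$ and
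$$z(X)=(p,m)=\mathrm E[O\mid X],\qquad s=m/p,\qquad y(X)=\mathrm E[(1-D)Y\mid X].$$
Only $y$ is unidentified, and $F(w)=F^{\rm up}(w)-\mathrm Ey$, where $F^{\rm up}(w)=1-\mathrm Em$.

**Assumption 2.1 (Overlap).** For a known $\underline p\in(0,1)$, $p\ge\underline p$ almost surely.

We maintain this throughout. Thus $z$ takes values in $K=\{(p,m):\underline p\le p\le1,\ 0\le m\le p\}$. Define $k(p,m)=(1-p)m/p$. Positive selection given $X$ says that $y\le k(z)$. The KS bounds therefore have width $\Delta_X=\mathrm Ek(z)$.

A *group* is a bounded measurable weight $h(X)\ge0$ with $\mathrm Eh>0$. Its mean is $\bar z_h=\mathrm E[hz]/\mathrm Eh$. In the population weighted by $h$, workers are at least as likely as nonworkers to have $Y=1$ if and only if
$$\mathrm E[hy]\le \mathrm E[h]\,k(\bar z_h).\tag{2.1}$$

**Assumption 2.2 (Positive selection in every group).** Inequality (2.1) holds for every group and every threshold.

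This implies positive selection given $T(X)$ for every function $T$. When $X$ is nonatomic the converse holds too, since Lyapunov's convexity theorem replaces a rescaled $h$ by an indicator with the same moments.

**Definition 2.1 (Covers).** For $1\le\Lambda<\infty$, a $\Lambda$-cover is a finite family of groups $h=(h_j)$ with $1\le\sum_jh_j\le\Lambda$. Its cost is $V(h)=\sum_j\mathrm E[h_j]k(\bar z_{h_j})$. Let
$$\Delta_\Lambda=\inf_hV(h),\qquad \Delta_\infty=\lim_{\Lambda\to\infty}\Delta_\Lambda,\qquad L_\Lambda=F^{\rm up}(w)-\Delta_\Lambda\quad(1\le\Lambda\le\infty).$$

A 1-cover is a possibly randomized partition, and its cost is the KS width with the cell label as the control. Hence $L_1$ is the best lower bound over single choices of controls. Larger values of $\Lambda$ let an individual count in several groups.

The tangent plane of $k$ at $(t,tc)\in K$ is $T_{t,c}(p,m)=c(1-p)+(1/t-1)(m-cp)$, and
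$$k(p,m)-T_{t,c}(p,m)=(s-c)(t-p)/t.\tag{2.2}$$
The KS score, at propensity $t$ and outcome model $1-c$, is
$$\phi_L(Z;t,1-c)=1-c+D(c-Y)/t=1-DY-T_{t,c}(O).\tag{2.3}$$
A *link* is a nondecreasing function $c:[\underline p,1]\to[0,1]$. We write $\psi_c=\inf_{t\in[\underline p,1]}T_{t,c(t)}$.

### 2.2 Proposed procedure

Let $\hat z$ be any measurable $K$-valued function, fitted on an auxiliary sample independent of $Z_1,\dots,Z_N$. Put $M=\lceil N^{1/3}\rceil$. A *cell* is a nonempty set of points of $K$ with $p\in[\frac{u-1}M,\frac uM]$ and $s\in[\frac{v-1}M,\frac vM]$, where $u,v\in\{1,\dots,M\}$. Each cell $e$ is a convex polygon, and we attach to it the plane $T_e=T_{u/M,v/M}$.

**Algorithm 2.1.** The inputs are $\hat z$, $\Lambda$, a level $\tau\in(0,1/2]$, and a division of the sample into $B$ disjoint blocks of size $b=N/B$. Steps 1–3 are run on each block, with ties broken by a fixed rule.

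1. *Linear program.* Minimize $\sum_{i,e}h_{ie}T_e(\hat z(X_i))$ over $h_{ie}\ge0$. The constraints are that $1\le\sum_eh_{ie}\le\Lambda$ for each $i$, and that the mean of $\hat z$ in each nonempty group $e$ lies in cell $e$.
2. *Merging.* While the fitted means of two groups satisfy $(p-p')(s-s')<0$, merge them. Then assign each group to a cell by rounding its $p$ and $s$ up to positive multiples of $1/M$, and merge groups assigned to the same cell.
3. *Block estimate.* Let $\hat\sigma_j=\sum_ih_{ij}D_iY_i/\sum_ih_{ij}D_i$, with $0/0=1$. For block $l$, compute
$$\hat L_l=1-\frac1b\sum_i\Big\{D_iY_i+(1-D_i)\sum_jh_{ij}\hat\sigma_j\Big\}.$$
4. *Confidence bound.* Let $\hat L$ and $S$ be the mean and standard deviation of the $\hat L_l$, with divisor $B$. Report $\mathrm{LB}=\hat L-\lambda_\tau S/\sqrt B$, where $\lambda_\tau$ is the standard normal $(1-\tau)$-quantile.

The first stage only chooses the groups. Step 4 is a block $t$-statistic in the manner of Ibragimov and Müller (2010).

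## 3. Examples

### 3.1 Selection on the wage

Suppose that $\mathrm P(D=1\mid W,X)=\pi(W)$ with $\pi$ nondecreasing. In any group, $\mathrm{Cov}(Y,D)=\mathrm{Cov}(Y,\pi(W))\ge0$, so Assumption 2.2 holds. Theorem 4.1 describes all other cases in which it holds.

### 3.2 A gain that no subset of controls reveals

Consider 560 people of four types $(u,v)\in\{1,9\}^2$. Each type has 90 workers, of whom $9v$ earn at least $w$, and $10u$ nonworkers. A group that gives the types total weight $n$, with weighted means $(\bar u,\bar v)$, costs $n\bar u\bar v$ people.

| Groups used | Width $\times\,560$ |
|---|---|
| Any subset of the controls $u,v$, including both | 100 |
| Best partition: pool $(1,1)$ with $(9,9)$ | 68 |
| Best cover: pool them with weights 7 and 1 | 50 |

In the last two rows, the other two types form groups of their own. Optimality follows from Jensen's inequality and two concave minorants of $uv$ on $[1,9]^2$. The function $5(u+v)-25-(u-v)^2/4$ takes the values $-15,9,9,65$ at the four types, so no partition costs less than 68. The function $2(u+v)-4-\frac78|u-v|$ takes the nonnegative values $0,9,9,32$, so no cover costs less than 50. By Theorem 4.2, the sharp interval is half as wide as the KS interval.

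## 4. Formal results

### 4.1 Identification

Let $f=m+y=\mathrm E[Y\mid X]$, and let $\kappa=m-pf=\mathrm{Cov}(Y,D\mid X)$ measure selection on unobservables.

**Theorem 4.1 (Positive selection in every group).** For a fixed $w$, the following are equivalent.

1. Inequality (2.1) holds for every group.
2. On the support of $(p,m,f)$ we have $\kappa\ge0$, and any two support points satisfy $(f-f')(p'-p)\le(\sqrt\kappa+\sqrt{\kappa'})^2$.
3. There is a link $c$ such that, almost surely,
$$\mathrm E[\phi_L(Z;t,1-c(t))\mid X]\le \mathrm P(W<w\mid X)\quad\text{for all }t\in[\underline p,1].$$

Statement (2) measures the strength of the assumption. A type with higher wages may work less than another, but only to the extent that selection on unobservables compensates. Statement (3) explains why the first stage can be wrong: with the right link, every propensity model gives a valid bound.

**Theorem 4.2 (Sharp bounds).**

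1. Under Assumption 2.2, the identified set for $F(w)$ is $[L_\infty,F^{\rm up}(w)]$. Moreover,
$$\Delta_\infty=\max\{\mathrm E\psi_c(z):\ c\text{ a link},\ \psi_c(z)\ge0\text{ a.s.}\}.$$
2. For finite $\Lambda$, $\Delta_\Lambda=\max_c\mathrm E\min\{\psi_c(z),\Lambda\psi_c(z)\}$. In particular,
$$L_1=\min_{c}\ \sup_{t(\cdot)}\ \mathrm E\,\phi_L\big(Z;t(X),1-c(t(X))\big),$$
where the supremum is over all propensity models with values in $[\underline p,1]$.
3. We have $\Delta_\infty\le\Delta_1\le\Delta_X$. The equality $\Delta_\infty=\Delta_X$ holds if and only if $(p-p')(s-s')\ge0$ for all pairs of points in the support of $(p,s)$.
4. Let $r=(1-p)/p$, and let $\bar r,\bar s>0$ be the essential suprema of $r$ and $s$. If $r/\bar r+s/\bar s\ge1$ almost surely, then $\Delta_\infty=\Delta_1$.

The sharp bound can depend on small groups. For instance, a type that always works and never earns $w$ or more forces $y=0$, by Theorem 4.1(2). A finite $\Lambda$ limits the influence of such types, and part (4) gives a condition under which $\Lambda=1$ loses nothing.

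For the interquantile range, call $\theta$ an $\alpha$-quantile if $\mathrm P(W<\theta)\le\alpha\le\mathrm P(W\le\theta)$. We now display the dependence of $\Delta_\infty$ on the threshold.

**Corollary 4.1 (Interquantile range).** Suppose that Assumption 2.2 holds and that $F^{\rm up}$ is continuous and strictly increasing on $[\underline w,\bar w]$, with inverse $Q$. Let $\alpha_1<\alpha_2<1$ satisfy $\min\{\alpha_1,\alpha_2-\alpha_1\}>\mathrm P(D=0)$, and define
$$\bar n_j=\max\{n\in[0,1-\alpha_j]:\ n\le\Delta_\infty(Q(\alpha_j+n))\}.$$
The identified set for the difference between the $\alpha_2$- and $\alpha_1$-quantiles is
$$\Big[Q(\alpha_2)-Q(\alpha_1+\bar n_1),\ \ \max_{0\le n\le\bar n_2}\{Q(\alpha_2+n)-Q(\alpha_1+n)\}\Big].$$

### 4.2 Inference

Write $\delta=\|\hat z(X)-z(X)\|$ for the first-stage error in the maximum norm. Expectations below are conditional on the auxiliary sample. The next assumption restricts only the tuning parameters.

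**Assumption 4.1 (Tuning).** $B\to\infty$, $B=o(N^{1/10})$, and $\Lambda=\Lambda_N$ satisfies $\Lambda^4/B\to0$.

**Theorem 4.3 (Coverage for every first stage).** Let Assumption 4.1 hold. For fixed $\underline v>0$, let $\mathcal P$ be the set of laws of $Z$ that satisfy Assumption 2.1 and $\mathrm E[ps(1-s)]\ge\underline v$. Then
$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\hat z}\ \mathrm P(\mathrm{LB}\le L_\Lambda)\ge1-\tau .$$
Moreover, $\mathrm E|\mathrm{LB}-L_\Lambda|\le C\Lambda(\mathrm E\delta+b^{-1/2})$, where $C$ depends only on $\underline p$ and $\tau$.

Since $L_\Lambda\le L_\infty$, the interval $[\mathrm{LB},1]$ covers the identified set with asymptotic probability at least $1-\tau$. If $\Lambda\to\infty$ and $\Lambda\,\mathrm E\delta\to0$, then $\mathrm{LB}$ converges in probability to the sharp bound.

Inference on the interquantile range follows. In the KS inequalities for the two quantiles, replace the lower bound function by $\mathrm{LB}$ and $F^{\rm up}$ by a Dvoretzky–Kiefer–Wolfowitz band, each at level $\tau/5$. Report the interval hull of the resulting differences. The endpoints in Corollary 4.1 involve at most four fixed thresholds. A union bound therefore gives asymptotic coverage at least $1-\tau$, provided the variance condition holds at those thresholds.

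The next assumption is used only for efficiency.

**Assumption 4.2 (Accurate first stage).** The vector $z(X)$ has a bounded Lebesgue density, and $\operatorname{ess\,inf}p>\underline p$. For some $a_N=o(N^{-1/4})$, $\mathrm E[\delta\mathbf 1\{\delta>a_N\}]=o_P(N^{-1/2})$.

The rate condition holds if $\sup\delta=o_P(N^{-1/4})$, or if $(\mathrm E\delta^2)^{1/2}=o_P(N^{-3/8})$.

**Theorem 4.4 (Efficiency).** Let $\Lambda$ be fixed, and let Assumptions 4.1 and 4.2 hold. Let $\Psi^*=\min\{\psi_c,\Lambda\psi_c\}$ for a maximizing link in Theorem 4.2(2), and define
$$\phi^*(Z)=1-DY-\Psi^*(z)-\nabla\Psi^*(z)\cdot(O-z).$$
Then
$$\sqrt N(\hat L-L_\Lambda)=N^{-1/2}\sum_{i=1}^N\{\phi^*(Z_i)-L_\Lambda\}+o_P(1),\qquad bS^2\to_p\mathrm{Var}\,\phi^*>0.$$
Moreover, $\phi^*-L_\Lambda$ is the efficient influence function of $L_\Lambda$ in the nonparametric model.

The same procedure is thus valid for every first stage and efficient for accurate ones. Under the condition of Theorem 4.2(4), it is efficient for the sharp bound itself.

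The last result shows that the KS restriction alone cannot support Theorem 4.3. Its proof uses the mixture argument of Robins and Ritov (1997).

**Theorem 4.5 (One list of controls is not enough).** Fix $N$ and a nonatomic law of $X$. Consider all distributions with this marginal that satisfy Assumption 2.1 and positive selection given $X$. Suppose that a statistic $\tilde L$ of $N$ observations satisfies $\mathrm P(\tilde L\le F(w))\ge1-\tau$ under each of them. Then, under each of them,
$$\mathrm P\Big(\tilde L\le F^{\rm up}(w)-\mathrm E\min\{1-p,\ m(1-\underline p)/\underline p\}\Big)\ge1-\tau .$$

The bound in this display is Manski's worst-case bound whenever $m(1-\underline p)\ge\underline p(1-p)$ almost surely.

## 5. Conclusion

Imposing positive selection for every choice of controls yields explicit sharp bounds. It also removes first-stage rates from the conditions for coverage, while an accurate first stage still delivers efficiency.

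The analysis has limits. Assumption 2.2 is strong when some covariates move wages and employment in opposite directions. Efficiency is proved for fixed $\Lambda$, and under a stronger first-stage condition than the mean-square rate of KS. When $\Delta_\infty<\Delta_\Lambda$ for every finite $\Lambda$, we obtain coverage and consistency for the sharp bound, but no rate. Finally, the guarantees are asymptotic in a slowly growing number of blocks, and we have not studied their accuracy in finite samples.

## Appendix. Proofs

### A.1 Auxiliary statements

Let $\mathcal C$ be the class of concave functions $\psi\le k$ on $K$ whose absolute value and Lipschitz constant are at most $2/\underline p$. It is compact in the uniform norm. It contains every $\psi_c$, as taking $t=p$ in (2.2) shows. For $\psi\in\mathcal C$, write $\Psi=\min\{\psi,\Lambda\psi\}$, which is concave.

Groups and covers make sense for any probability measure $\nu$ and any $K$-valued map $\zeta$ in place of the law of $X$ and $z$. We then write $V(h;\zeta)$ and $\Delta_\Lambda(\nu,\zeta)$. On a block, $\nu$ is the empirical average $\mathbb E_b$. Constants $C$ depend only on $\underline p$ unless stated otherwise.

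**Lemma A.1 (Links).** For any $(\nu,\zeta)$ and any bounded $y$, possibly negative, statements (1) and (2) of Theorem 4.1 are equivalent to each other and to the existence of a link with $y\le\psi_c(\zeta)$ almost surely.

**Lemma A.2 (Duality).** For finite $\Lambda$, $\Delta_\Lambda(\nu,\zeta)=\max_{\psi\in\mathcal C}\nu\Psi(\zeta)$, and some $\psi_c$ attains the maximum.

For a cover $h$, let $T_j$ be the tangent plane of $k$ at the mean of group $j$. Define the affine functions $A_x=\sum_jh_j(x)T_j$. Then $\nu[A_x(\zeta(x))]=V(h;\zeta)$.

**Lemma A.3 (Stability).** Let $\psi\in\mathcal C$ and $\gamma=V(h;\zeta)-\nu\Psi(\zeta)$. There is a function $\eta\ge0$ such that $A_x\ge\Psi-\eta(x)$ on $K$ and
$$\nu\eta+\nu|A_x(\zeta(x))-\Psi(\zeta(x))|\le C\sqrt\gamma,$$
where $C$ also depends on $\Lambda$.

Let $\psi^*$ be a population maximizer in Lemma A.2, and put $g(\psi)=\Delta_\Lambda-\mathrm E\Psi(z)$. Applying Lemma A.3 to both $\psi$ and $\psi^*$, along covers whose cost tends to $\Delta_\Lambda$, gives
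$$\mathrm E|\Psi(z)-\Psi^*(z)|\le C\sqrt{g(\psi)}.\tag{A.1}$$

The remaining lemmas concern one block and the cover $h$ produced by Algorithm 2.1. The functions $A_i$ are built from the *true* values $z_i=z(X_i)$.

**Lemma A.4 (The fitted cover).** The cover has at most $2M$ groups, and $V(h;\hat z)\le\Delta_\Lambda(\mathbb E_b,\hat z)+4\Lambda/(\underline pM^2)$.

**Lemma A.5 (Block expansion).** We have $L_\Lambda-\hat L_l=U+\gamma+R$, where $\gamma=V(h;z)-\mathbb E_b\Psi^*(z_i)\ge0$ and
$$U=\mathbb E_b\big[D_iY_i-\mathrm Em+\Psi^*(z_i)-\Delta_\Lambda+\nabla A_i\cdot(O_i-z_i)\big].$$
Moreover, $\mathrm EU=0$, $b\,\mathrm EU^2\ge\mathrm E[ps(1-s)]$, $b^2\mathrm EU^4\le C\Lambda^4$, and $\mathrm E|R|\le C\Lambda M/b$.

**Lemma A.6 (Loss from the first stage).** We have $\mathrm E\gamma\le C\Lambda(\mathrm E\delta+b^{-1/2})$. If $z(X)$ has a bounded density and $N^{-1/3}\le a\le1$, then
$$\mathrm E\gamma\le C\big(\mathrm E[\delta\mathbf 1\{\delta>a\}]+a^2+b^{-1}\log N+b^{-5/9}\big),$$
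where this $C$ also depends on $\Lambda$ and on the density bound.

We use the following facts from van der Vaart and Wellner (1996). A uniformly bounded, uniformly Lipschitz class of concave functions on $K$ has uniform-norm $\epsilon$-entropy at most $C/\epsilon$ (Corollary 2.7.10). The supremum $\|\mathbb G_b\|$ of its empirical process therefore satisfies $\mathrm E\|\mathbb G_b\|^2\le C$ (Theorem 2.14.1). Over differences of such functions with $L^2$ norm at most $\varrho\le1$, Lemma 3.4.2 gives
$$\mathrm E\|\mathbb G_b\|\le C\{\sqrt\varrho+1/(\varrho\sqrt b)\}.\tag{A.2}$$

### A.2 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** Inequality (2.1) says that the group means satisfy $\bar p\bar f\le\bar m$.

Assume (1). Groups concentrated near two support points, with masses $\omega$ and $1-\omega$, give in the limit
$$\omega\kappa+(1-\omega)\kappa'\ge\omega(1-\omega)(f-f')(p'-p),\qquad\omega\in[0,1].$$
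Hence $\kappa,\kappa'\ge0$. Dividing by $\omega(1-\omega)$ and minimizing over $\omega$ gives (2).

Assume (2), and define
$$c(t)=0\vee\sup\{f-\kappa/(t-p):\ (p,m,f)\text{ in the support},\ p<t\}.$$
This is a link, because $\kappa\ge0$ and $f\le m/p\le1$. The inequality $y\le T_{t,c(t)}(p,m)$ is equivalent to
$$f(t-p)-\kappa\le c(t)(t-p).\tag{A.3}$$
It holds for $p<t$ by definition, and for $p=t$ because $\kappa\ge0$.

For $p>t$ we need $c(t)\le f+\kappa/(p-t)=(m-tf)/(p-t)$. The right side is nonnegative, since $m\ge\max\{0,pf\}$. For a support point with $p'<t$, (2) and the Cauchy–Schwarz inequality give
$$f'-f\le\frac{(\sqrt\kappa+\sqrt{\kappa'})^2}{p-p'}\le\frac{\kappa'}{t-p'}+\frac{\kappa}{p-t}.$$
This proves (A.3).

Finally, $y\le\psi_c(\zeta)$ implies (1) by Jensen's inequality and $\psi_c\le k$. ∎

**Proof of Lemma A.2.** For any cover and any $\psi\in\mathcal C$, Jensen's inequality gives
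$$V(h;\zeta)\ge\sum_j\nu(h_j)\psi(\bar\zeta_{h_j})\ge\nu\Big[\sum_jh_j\psi(\zeta)\Big]\ge\nu\Psi(\zeta).\tag{A.4}$$

For the converse, first suppose that $\zeta$ takes $n$ values, with masses $\omega_i>0$. For $H\in\mathbb R^n_+$, let $J(H)$ be the infimum of the cost over finite families of groups that are functions of $\zeta$ and sum to $H$. The function $J$ is finite, subadditive and positively homogeneous, hence convex.

Let $H^*$ minimize $J$ on $[1,\Lambda]^n$, which lies in the interior of its domain. There is a subgradient $(\omega_iy_i)$ at $H^*$ such that $H^*$ minimizes $\sum_i\omega_iy_iH_i$ on this box (Rockafellar, 1970, Theorem 27.4). By homogeneity, $\sum_i\omega_iy_iH_i\le J(H)$ for all $H\ge0$, with equality at $H^*$. Since $J(H)$ is at most the cost of the single group $H$, the vector $y$ satisfies (2.1). Lemma A.1 now gives a link with
$$\Delta_\Lambda(\nu,\zeta)\le J(H^*)=\sum_i\omega_i\min\{y_i,\Lambda y_i\}\le\nu\Psi_c(\zeta).$$

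Both sides of the asserted identity are Lipschitz in $\zeta$ in the uniform norm, so approximation by finitely valued maps proves it in general. The maximum is attained because $\mathcal C$ is compact. If $\psi$ is a maximizer, then $y=\psi(\zeta)$ satisfies (2.1), so $\psi(\zeta)\le\psi_c(\zeta)$ for some link. ∎

**Proof of Lemma A.3.** Let $e_j$ be the mean of group $j$, and put $\gamma_j=k(e_j)-\psi(e_j)\in[0,C]$. By (A.4), $\sum_j\nu(h_j)\gamma_j\le\gamma$. For $z'\in K$ and $u\in(0,1]$, concavity and Taylor's theorem give
$$(1-u)\psi(e_j)+u\psi(z')\le k(e_j+u(z'-e_j))\le(1-u)k(e_j)+uT_j(z')+Cu^2.$$
Thus $\psi\le T_j+Cu+\gamma_j/u$, and optimizing over $u$ gives $\psi\le T_j+C\sqrt{\gamma_j}$.

Take $\eta=C\sum_jh_j\sqrt{\gamma_j}$. Then $A_x\ge\Psi-\eta(x)$, and $\nu\eta\le C\sqrt{\Lambda\gamma}$ by Cauchy–Schwarz. The function $A_x(\zeta(x))-\Psi(\zeta(x))$ has mean $\gamma$ and is at least $-\eta$. Its $L^1$ norm is therefore at most $\gamma+2\nu\eta$, and $\gamma$ is bounded. ∎

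**Proof of Lemma A.4.** By (2.2), $|k-T_e|\le1/(\underline pM^2)$ on cell $e$. If each group of a cover is assigned to a cell containing its mean, the linear objective of Step 1, divided by $b$, is thus within $\Lambda/(\underline pM^2)$ of the cost. Merging groups assigned to one cell leaves that objective unchanged and keeps the mean in the cell. Consequently, Step 1 returns a cover whose cost is within $2\Lambda/(\underline pM^2)$ of the infimum. The final merge in Step 2 adds at most the same amount.

Now take two groups with fitted worker masses $\mu,\mu'$, odds $r,r'$ and shares $s,s'$, where $r=(1-p)/p$. Merging them lowers the cost by $\mu\mu'(r-r')(s-s')/(\mu+\mu')$. This is positive when $(p-p')(s-s')<0$. When no such pair remains, the rounded means form a chain in an $M\times M$ grid, so they occupy fewer than $2M$ cells. ∎

**Proof of Lemma A.5.** Condition on the covariates of the block, which fixes the cover. For group $j$, put
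$$\hat n_j=\mathbb E_b[h_{ij}(1-D_i)],\qquad\hat\mu_j=\mathbb E_b[h_{ij}D_i],$$
and let $n_j,\mu_j$ be their conditional means. Put $\rho_j=n_j/\mu_j$ and $\sigma_j=\mathbb E_b[h_{ij}m_i]/\mu_j$. Then $T_j(p,m)=\sigma_j(1-p)+\rho_j(m-\sigma_jp)$, and direct calculation gives
$$R_j:=\hat n_j\hat\sigma_j-\mathbb E_b[h_{ij}T_j(O_i)]=(\hat n_j-\rho_j\hat\mu_j)(\hat\sigma_j-\sigma_j).$$
Since $\hat\sigma_j,\sigma_j\in[0,1]$,
$$\mu_j|\hat\sigma_j-\sigma_j|\le|\mathbb E_b[h_{ij}D_i(Y_i-\sigma_j)]|+|\hat\mu_j-\mu_j|.$$
The two variables on the right, and also $\hat n_j-\rho_j\hat\mu_j$, have mean zero and variance at most $C\Lambda\mu_j/b$. Hence $\mathrm E|R_j|\le C\Lambda/b$. Taking $R=\sum_jR_j$ and using Lemma A.4 gives the expansion and the bound on $R$. The sign of $\gamma$ follows from (A.4).

The variable $U$ is the sum of two averages. One consists of i.i.d. centred functions of $X_i$. The other consists of terms that are independent and centred given the covariates. All terms are bounded by $C\Lambda$, which gives the mean and the fourth moment. Finally, the coefficient on $D_iY_i$ is $1+\sum_jh_{ij}\rho_j\ge1$. Conditioning on all $(X_i,D_i)$ then gives the lower bound on the variance. ∎

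**Proof of Lemma A.6.** Let $\hat\psi$ attain the maximum in Lemma A.2 for $(\mathbb E_b,\hat z)$. Define $\Gamma=\sup_{\psi\in\mathcal C}\mathbb E_b(\Psi-\Psi^*)(z_i)$.

*Step 1: the first bound.* Lemma A.4 and Lipschitz continuity give
$$V(h;z)\le\mathbb E_b\hat\Psi(z_i)+C\Lambda(\mathbb E_b\delta_i+M^{-2}).$$
Hence $\gamma\le\Gamma+C\Lambda(\mathbb E_b\delta_i+M^{-2})$. Since $\mathrm E(\Psi-\Psi^*)(z)\le0$, the entropy bound gives $\mathrm E\Gamma\le C\Lambda b^{-1/2}$. This proves the first claim. From now on, constants may depend on $\Lambda$ and on the density bound.

*Step 2: reflection.* Call $i$ *good* if $\delta_i\le a$ and the ball of radius $2a$ around $z_i$ lies in $K$. Put $\tilde z_i=z_i$ for good $i$, and $\tilde z_i=\hat z_i$ otherwise. Then $z_i'=2\hat z_i-\tilde z_i$ lies in $K$. The quantity $\beta=\mathbb E_b\|\tilde z_i-z_i\|$ satisfies
$$\mathrm E\beta\le\mathrm E[\delta\mathbf 1\{\delta>a\}]+Ca^2,$$
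because the boundary strip has probability at most $Ca$. Since $k$ has bounded first and second derivatives on $K$,
$$V(h;z)\le V(h;\tilde z)+C\beta\le2V(h;\hat z)-V(h;z')+C(\beta+a^2).$$
Bound $V(h;\hat z)$ above by Lemma A.4, and $V(h;z')$ below by (A.4) with $\hat\psi$. As $M^{-2}\le a^2$, this yields
$$\gamma\le\Gamma+\mathbb E_b\big[2\hat\Psi(\hat z_i)-\hat\Psi(\tilde z_i)-\hat\Psi(z_i')\big]+C(\beta+a^2).\tag{A.5}$$

*Step 3: second differences.* A concave Lipschitz function has bounded total curvature. Carlier, Delalande and Mérigot (2024) use this fact for transport maps, and we need a discrete form of it.

Extend $\hat\Psi$ to $\mathbb R^2$, keeping it concave with the same Lipschitz constant. Cover $[0,1]^2$ by a grid of squares of side $a$. Suppose that $i$ is good and that $z_i$ lies in the square with centre $v$. Then the three points in (A.5) lie within $3a$ of $v$.

Let $G\ge0$ be the gap between a supporting plane at $v$ and $\hat\Psi$. The $i$th second difference in (A.5) is at most twice the maximum of $G$ within distance $3a$ of $v$. That region lies in the convex hull of the four points $v\pm6a\mathbf e_d$, $d=1,2$, and $G$ is convex. The second difference is therefore at most
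$$2\sum_{d=1}^2\{2\hat\Psi(v)-\hat\Psi(v+6a\mathbf e_d)-\hat\Psi(v-6a\mathbf e_d)\}.$$
Along a line of the grid in direction $d$, the terms in braces telescope to twelve increments, each at most $Ca$. There are at most $2/a$ lines in each direction, so the sum over all centres is at most $C$.

The middle term of (A.5) is thus at most $C\max_vN_v/b$, where $N_v$ counts the $z_i$ in the square with centre $v$. The density bound gives $\mathrm Ee^{N_v}\le e^{Cba^2}$. Hence $\mathrm E\max_vN_v\le C(ba^2+\log N)$.

*Step 4: the term $\Gamma$.* Write $\mathbb E_b(\Psi-\Psi^*)=b^{-1/2}\mathbb G_b(\Psi-\Psi^*)-g(\psi)$, and let $u=b^{-4/9}$.

On $\{g\le u\}$, (A.1) and boundedness give $\|\Psi-\Psi^*\|_{P,2}\le Cu^{1/4}$. By (A.2), the expected supremum over this set is at most $Cb^{-1/2}u^{1/8}=Cb^{-5/9}$.

On $\{g>u\}$, the supremum is at most $(b^{-1/2}\|\mathbb G_b\|-u)_+\le\|\mathbb G_b\|^2/(bu)$, whose mean is at most $Cb^{-5/9}$. Substituting these bounds in (A.5) completes the proof. ∎

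### A.3 Proofs of the main results

**Proof of Theorem 4.1.** By (2.3), statement (3) says that $y\le\psi_c(z)$ almost surely. Apply Lemma A.1. ∎

**Proof of Theorem 4.2.** Part (2) is Lemma A.2 together with (2.3). The infimum defining $\psi_c$ may be taken over a countable dense subset of the graph of $c$. Measurable near-minimizers $t(X)$ therefore exist, which justifies the formula for $L_1$.

For (1), if $y\ge0$ satisfies (2.1), then $\mathrm Ey\le\sum_j\mathrm E[h_jy]\le V(h)$ for every cover. Hence $\mathrm Ey\le\Delta_\infty$.

Conversely, let $\psi_\Lambda$ be maximizers in Lemma A.2, and let $\psi$ be a uniform limit point as $\Lambda\to\infty$. Writing $(\cdot)_-$ for the negative part, we have
$$\mathrm E\psi_\Lambda(z)-(\Lambda-1)\mathrm E(\psi_\Lambda(z))_-=\Delta_\Lambda\ge\Delta_\infty\ge0.$$
It follows that $\psi(z)\ge0$ almost surely and $\mathrm E\psi(z)\ge\Delta_\infty$. By Lemma A.1, $\psi(z)\le\psi_c(z)$ for some link. Since $\psi_c(z)$ satisfies (2.1), this proves the formula for $\Delta_\infty$.

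To attain the bound, take $y=\omega\psi_c(z)$ with $\omega\in[0,1]$, so that $0\le y\le k(z)\le1-p$. Give a nonworker the wage $w$ with probability $y/(1-p)$, and the wage $\underline w$ otherwise. At thresholds in $(\underline w,w]$, the function $y$ is unchanged and $m$ is no smaller, so (2.1) holds. At thresholds above $w$, $y$ vanishes. At thresholds up to $\underline w$, (2.1) is an equality. Thus Assumption 2.2 holds, and $F(w)=F^{\rm up}(w)-\omega\Delta_\infty$.

For (3), the inequalities follow from (2) and $\psi_c\le k$. By (1) and Lemma A.1, $\Delta_\infty=\Delta_X$ if and only if $y=k(z)$ satisfies (2.1). For this $y$ we have $f=s$ and $\kappa=0$, so Theorem 4.1(2) is the stated condition.

For (4), the odds $\rho$ and the share $\sigma$ of any group satisfy $\rho\le\bar r$ and $\sigma\le\bar s$. Its tangent plane therefore satisfies
$$T(z)=p(\sigma r+\rho s-\rho\sigma)\ge p\rho\sigma(r/\bar r+s/\bar s-1)\ge0 .$$
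By Lemma A.3 with $\Lambda=1$, $\psi^*(z)$ is an $L^1$ limit of nonnegative functions. Hence $\Delta_1=\mathrm E\psi^*(z)\le\Delta_\infty$ by (1). ∎

**Proof of Corollary 4.1.** The cost of each cover is continuous and nonincreasing in $w$. Hence $\Delta_\infty$ is upper semicontinuous and nonincreasing, and the inequality defining $\bar n_j$ holds exactly on $[0,\bar n_j]$.

Write $\theta_j=Q(\alpha_j+n_j)$. Then $\theta_j$ is an $\alpha_j$-quantile if and only if
$$\mathrm P(W>\theta_j,D=0)\le n_j\le\mathrm P(W\ge\theta_j,D=0).$$
These inequalities give $0\le n_j\le\bar n_j\le\mathrm P(D=0)$. Thus $\theta_1<\theta_2$, which in turn gives $n_2\le n_1$. Monotonicity of $Q$ places $\theta_2-\theta_1$ in the stated interval.

Conversely, the construction in the proof of Theorem 4.2(1) can put mass $n\le\bar n_j$ of nonworkers at $Q(\alpha_j+n)$ and the rest at $\underline w$. With $j=1$ it attains $(n_1,n_2)=(n,0)$, and with $j=2$ it attains $(n,n)$. These two continuous paths meet at $n=0$ and reach both endpoints. ∎

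**Proof of Theorem 4.3.** Take any sequence of laws in $\mathcal P$ and any sequence of first stages. The triples $(U_l,\gamma_l,R_l)$ of Lemma A.5 are i.i.d. across blocks. Bars denote means over blocks, and $S_U$ is the standard deviation of the $U_l$.

By Lemma A.5, $\mathrm EU^4/\{B(\mathrm EU^2)^2\}\le C\Lambda^4/(\underline v^2B)\to0$. Lyapunov's theorem and Markov's inequality then give
$$\frac{S_U^2}{\mathrm EU^2}\to_p1,\qquad\frac{\sqrt B\,\bar U}{S_U}\Rightarrow N(0,1),\qquad\epsilon_N:=\frac{\max_l|U_l-\bar U|}{\sqrt B\,S_U}\to_p0 .$$

Because $\gamma_l\ge0$, the variance of the $U_l+\gamma_l$ is at least $S_U^2-2\bar\gamma\max_l|U_l-\bar U|$. Their standard deviation is therefore at least $S_U-2\sqrt B\epsilon_N\bar\gamma$. The standard deviation of the $R_l$ is at most $\sqrt B\,\overline{|R|}$. It follows that
$$L_\Lambda-\mathrm{LB}\ \ge\ \bar U+\lambda_\tau S_U/\sqrt B+\bar\gamma(1-2\lambda_\tau\epsilon_N)-(1+\lambda_\tau)\overline{|R|}.$$
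The third term is nonnegative with probability approaching one, whatever the size of $\bar\gamma$. The last is $O_P(\Lambda M/b)=o_P(N^{-1/2})$ by Assumption 4.1, while $S_U^2/B\ge(1+o_P(1))\underline v/N$. This proves coverage.

For the second claim, $S/\sqrt B$ is at most the mean of $|\hat L_l-L_\Lambda|$ over blocks. Hence $\mathrm E|\mathrm{LB}-L_\Lambda|\le(1+\lambda_\tau)\mathrm E|\hat L_1-L_\Lambda|$, and Lemmas A.5 and A.6 give the bound. ∎

**Proof of Theorem 4.4.** By conditioning and passing to subsequences, we may treat the first stage as deterministic. We may also take $a_N\ge N^{-1/3}$.

*Step 1: the expansion.* Lemmas A.5 and A.6, with $B=o(N^{1/10})$, give $\mathrm E\gamma+\mathrm E|R|=o(N^{-1/2})$. Also,
$$U=\mathbb E_b(L_\Lambda-\phi^*)+U',\qquad U'=\mathbb E_b[(\nabla A_i-\nabla\Psi^*(z_i))\cdot(O_i-z_i)].$$
Apply Lemma A.3 on the block with $\psi^*$, and put $\eta_i'=\eta_i+|A_i(z_i)-\Psi^*(z_i)|$. Then $\mathrm E\,\mathbb E_b\eta_i'\le C\sqrt{\mathrm E\gamma}\to0$. Whenever $z_i\pm u\mathbf e_d\in K$,
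$$\pm u\,\partial_dA_i\ge\Psi^*(z_i\pm u\mathbf e_d)-\Psi^*(z_i)-\eta'_i .$$
Thus $\|\nabla A_i-\nabla\Psi^*(z_i)\|\le\omega_u(z_i)+\eta_i'/u$. Here $\omega_u$ is the largest error of the four one-sided difference quotients of $\Psi^*$, and is set to a large constant within distance $u$ of the boundary.

A concave function is differentiable almost everywhere, so $\mathrm E\omega_u(z)\to0$ as $u\to0$. Letting $N\to\infty$ and then $u\to0$, and using boundedness, gives $\mathrm E\,\mathbb E_b\|\nabla A_i-\nabla\Psi^*(z_i)\|^2\to0$. Hence $U'$ has mean zero and variance $o(1/b)$. Averaging over blocks gives the expansion.

Across blocks, $U'$ and $\gamma+R$ have standard deviations $o_P(b^{-1/2})$, so $bS^2\to_p\mathrm{Var}\,\phi^*$. By Lemma A.5, this limit is at least $\mathrm E[ps(1-s)]$, which is positive because $z$ has a density.

*Step 2: the influence function.* Let $dP_u=(1+u\xi)dP$, where $\xi(Z)$ is bounded with mean zero. The corresponding regression $z_u$ equals $z+O(u)$ uniformly, and it lies in $K$ for small $u$. For $\psi\in\mathcal C$, put $\ell_\psi=\Psi(z)+\nabla\Psi(z)\cdot(O-z)$. Then
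$$\mathrm E_u[\Psi(z)+\nabla\Psi(z)\cdot(z_u-z)]=\mathrm E_u\ell_\psi=\mathrm E\Psi(z)+u\mathrm E[\xi\ell_\psi].$$
Let $\psi_u$ be a maximizer under $P_u$. Dominated convergence on the left and concavity on the right give
$$u\mathrm E[\xi\ell_{\psi^*}]+o(u)\le\Delta_\Lambda(P_u)-\Delta_\Lambda(P)\le u\mathrm E[\xi\ell_{\psi_u}]-g(\psi_u).$$

In particular, $g(\psi_u)=O(u)$. By (A.1), any uniform limit point of $\Psi_u$ agrees with $\Psi^*$ at $z(X)$ almost surely. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Gradients of convergent concave functions converge at interior points where they exist and the limit is differentiable (Rockafellar, 1970, Theorem 24.5). Hence $\mathrm E[\xi\ell_{\psi_u}]\to\mathrm E[\xi\ell_{\psi^*}]$.

The derivative of $L_\Lambda(P_u)$ at zero is therefore $\mathrm E[\xi\phi^*]$. Bounded scores are dense in the nonparametric tangent space, so $\phi^*-L_\Lambda$ is the efficient influence function. ∎

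**Proof of Theorem 4.5.** Fix a distribution $P$ in the class. Put
$$\omega=\min\{m/\underline p,\ (1-p)/(1-\underline p)\}.$$
The point $z=(p,m)$ is a mixture of the vertices $(\underline p,\underline p)$, $(\underline p,0)$, $(1,1)$ and $(1,0)$ of $K$. The first three weights are $\omega$, $(1-p)/(1-\underline p)-\omega$ and $m-\omega\underline p$, and the remaining weight is nonnegative. The mean of $k$ under this mixture is $\omega(1-\underline p)$, which is the minimum appearing in the theorem.

Split the covariate space into $n$ sets of equal probability, and draw an independent uniform seed for each set. At each $x$, use the seed of its set to select a vertex with the above weights. Let $P'$ be the random distribution that has this vertex as its regression $z'(x)$. Under $P'$, the law of $W$ given $(X,D=1,Y)$ is as under $P$, and nonworkers have the same conditional wage law as workers. Then $P'$ belongs to the class.

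The value $F'(w)=1-\mathrm E_X[m'+k(z')]$ is an average of $n$ independent variables in $[0,1]$. Its mean is the bound $L^\circ$ displayed in the theorem, and its variance is at most $1/n$. With probability at least $1-N^2/n$, the $N$ observations fall in distinct sets. On that event, their law averaged over the seeds is the same as under $P$. Therefore, for every $\epsilon>0$,
$$1-\tau\le\mathrm P(\tilde L\le L^\circ+\epsilon)+N^2/n+1/(n\epsilon^2).$$
Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

## References

Aradillas Fernández, A., V. Chernozhukov, C. Cinelli, S. Klaassen, W. Newey, M. Spindler, J. Teichert-Kluge and S. Vijaykumar (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Blundell, R., A. Gosling, H. Ichimura and C. Meghir (2007). Changes in the distribution of male and female wages accounting for employment composition using bounds. *Econometrica* 75.

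Carlier, G., A. Delalande and Q. Mérigot (2024). Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

Cox, D. R. and N. Wermuth (2003). A general condition for avoiding effect reversal after marginalization. *Journal of the Royal Statistical Society B* 65.

Dorn, J., K. Guo and N. Kallus (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *Journal of the American Statistical Association* 120.

Dworczak, P. and A. Kolotilin (2019). The persuasion duality. arXiv:1910.11392.

Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Korobka, Y. and V. Semenova (2026). Debiased inference for bounding wage inequality with many controls. arXiv:2609.37412.

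Kramkov, D. and Y. Xu (2019). An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309.

Lafférs, L. (2013). A note on bounding average treatment effects. *Economics Letters* 120.

Leamer, E. E. (1982). Sets of posterior means with bounded variance priors. *Econometrica* 50.

Manski, C. F. (1994). The selection problem. In *Advances in Econometrics, Sixth World Congress*. Cambridge University Press.

Rayo, L. and I. Segal (2010). Optimal information disclosure. *Journal of Political Economy* 118.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
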